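# A short proof of strong convergence for a viscosity method with no spectral radius requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that a viscosity method of the type studied by Maingé (2014) converges strongly to a solution of the split common fixed point problem in Hilbert spaces. The problem is assumed solvable, and the two operators are demicontractive with demiclosed residuals. The viscosity parameters vanish and are not summable. The relaxation parameters and step-sizes lie in explicit ranges that involve no operator norm. The proof consists of one energy inequality and one extraction of a weakly convergent subsequence. It needs no preliminary bound on the iterates, no auxiliary lemma on real sequences, and no distinction between monotone and non-monotone behaviour.

*Keywords:* Split inverse problem; Viscosity method; Demicontractive operator; Polyak step-size; Strong convergence

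## 1. Introduction

Let $\mathcal H_1$ and $\mathcal H_2$ be real Hilbert spaces. In both we write $\langle\cdot,\cdot\rangle$ for the inner product, $|\cdot|$ for the norm and $\rightharpoonup$ for weak convergence. Let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator with adjoint $A^*$. Given $T:\mathcal H_1\to\mathcal H_1$ and $S:\mathcal H_2\to\mathcal H_2$, the *split common fixed point problem* of Censor and Segal (2009) asks for a point of

$$\Gamma:=\{x\in \mathrm{Fix}(T):\ Ax\in \mathrm{Fix}(S)\},\tag{1.1}$$

where $\mathrm{Fix}$ denotes the set of fixed points. For metric projections $T$ and $S$, this is the split feasibility problem of Censor and Elfving (1994).

The early methods (Byrne, 2002; Censor & Segal, 2009; Moudafi, 2010) alternate the step $x\mapsto x-\mu A^*(I-S)Ax$ with $T$ or a relaxation of $T$. Zhao and He (2012) obtained strong convergence for quasi-nonexpansive operators by adding a viscosity term, in the manner of Halpern (1967) and Moudafi (2000). In all these methods, the admissible values of $\mu$ depend on the spectral radius $|A^*A|=|A|^2$.

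For projections, López, Martín-Márquez, Wang, and Xu (2012) removed this dependence by using steps of Polyak type (Polyak, 1987). Maingé (2014) proved strong convergence of a viscosity method for (1.1) whose variable steps require no knowledge of $|A|$. Related step-sizes are studied by Cui and Wang (2014) and Cegielski (2014).

The proofs of such strong convergence results that we know begin by bounding the iterates and deriving a recursive inequality for their distance to the expected limit. They then follow one of two routes.

* The first asks whether this distance is eventually monotone. If so, the lemma of Xu (2002) applies. If not, one uses the subsequence construction of Maingé (2008). This analysis is packaged in the lemmas of Saejung and Yotkaew (2012) and He and Yang (2013), and is written out in Sulaver (2026b, Theorem 4.3).
* The second, which is the shortest we know, absorbs the residuals into the error term of Xu's recursion, after dividing them by the viscosity parameter. One shows that this term has a nonpositive upper limit and then solves the recursion. We recall this device from earlier work on split problems. A recent account is Sulaver (2026a, Lemmas 2.1–2.2 and Theorem 4.1), which uses norm-dependent steps and also treats equilibrium constraints.

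Our aim is to give a more direct proof. For a suitable energy $E_n$ and each $\varepsilon>0$, we show that every sufficiently late iteration either ends with energy at most $\varepsilon$ or lowers the energy by a fixed multiple of the viscosity parameter. Convergence follows at once. Remark 3.1 lists the steps of the earlier proofs that are no longer needed.

**Remark 1.1.** The text of Maingé (2014) available to us ends in its Section 2.1, before the algorithm and the main theorem are displayed. We have formulated the result from the description in that paper's abstract and introduction, together with our recollection of the method. We have not been able to compare the two statements line by line. For this reason our hypotheses are deliberately broad. They allow all demicontractivity constants, variable relaxation, three placements of the contraction, and all the step-size rules of Section 4.

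**Remark 1.2.** Lemma 3.1 and the inner product estimate that opens the proof of Lemma 3.2 are standard. Proving descent outside a sublevel set is a classical Lyapunov idea, familiar from subgradient methods. Related level arguments occur in Yamada and Ogura (2004) and in Barros, Guigues, Behling, and Santos (2026, Lemma 3.1). Comparing the residuals with the viscosity parameter is shared with the second route above. Our contribution is the form of inequality (3.2) and its use to obtain boundedness, feasibility and the final contradiction together.

## 2. Framework and considered method

### 2.1. The class of operators

**Definition 2.1.** Let $U$ be a self-mapping of a real Hilbert space $\mathcal H$.

(d1) For $\eta\in(-\infty,1)$, $U$ is *$\eta$-demicontractive* if

$$2\langle x-Ux,\,x-p\rangle\geqslant(1-\eta)|x-Ux|^2\qquad\text{for all }x\in\mathcal H,\ p\in\mathrm{Fix}(U).\tag{2.1}$$

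(d2) $I-U$ is *demiclosed* if $p_k\rightharpoonup p$ and $|p_k-Up_k|\to0$ imply $Up=p$.

Expanding a square shows that (2.1) is equivalent to $|Ux-p|^2\leqslant|x-p|^2+\eta|x-Ux|^2$. Thus $\eta=0$ gives the quasi-nonexpansive operators, and $\eta=-1$ gives the directed (firmly quasi-nonexpansive) ones.

**Remark 2.1.** The fixed point set of a demicontractive operator is closed and convex. Indeed, a point $p$ that satisfies the inequality in (2.1) for every $x$ is fixed, as the choice $x=p$ shows. So $\mathrm{Fix}(U)$ is the solution set of a family of continuous affine inequalities in $p$.

### 2.2. The algorithm and its assumptions

Let $C:\mathcal H_1\to\mathcal H_1$. Starting from any $x_0\in\mathcal H_1$, compute

$$
\begin{aligned}
y_n&=x_n-\mu_nA^*r_n, &&\text{where } r_n:=(I-S)Ax_n,\\
u_n&=y_n-w_ns_n, &&\text{where } s_n:=(I-T)y_n,\\
x_{n+1}&=\alpha_nCz_n+(1-\alpha_n)u_n,
\end{aligned}\tag{2.2}
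$$

where $z_n$ is any one of $x_n$, $y_n$, $u_n$. Note that $u_n=(1-w_n)y_n+w_nTy_n$.

If $r_n=0$, then $y_n=x_n$ and the value of $\mu_n$ is irrelevant. Otherwise put

$$\theta_n:=\frac{|r_n|^2}{|A^*r_n|^2}.$$

We make the following assumptions.

**(C1)** $T$ is $\lambda$-demicontractive and $S$ is $\beta$-demicontractive, with $\lambda,\beta\in(-\infty,1)$. Both $I-T$ and $I-S$ are demiclosed, and $\Gamma\neq\emptyset$.

**(C2)** $C$ is Lipschitz continuous with constant $\rho\in[0,1)$.

**(C3)** $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

**(C4)** $0<\liminf_n w_n\leqslant\limsup_n w_n<1-\lambda$.

**(C5)** There is $\delta>0$ such that, for all large $n$ with $r_n\neq0$,

$$\delta_n\leqslant\mu_n\leqslant(1-\beta)\theta_n-\delta_n,\qquad\text{where }\delta_n:=\delta\min\{1,\theta_n\}.$$

The interval in (C5) is nonempty whenever $\delta\leqslant(1-\beta)/2$, and it is computed without knowing $|A|$.

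### 2.3. The selected solution

By Remark 2.1, $\Gamma$ is closed and convex. The metric projection $P_\Gamma$ is nonexpansive, so $P_\Gamma\circ C$ has a unique fixed point $q$ by Banach's contraction principle. By the characterization of the projection, $q$ is the unique point of $\Gamma$ such that

$$\langle Cq-q,\,p-q\rangle\leqslant0\qquad\text{for all }p\in\Gamma.\tag{2.3}$$

Applying (2.1) to $S$ at $(Ax_n,Aq)$ and to $T$ at $(y_n,q)$ gives

$$2\langle A^*r_n,x_n-q\rangle\geqslant(1-\beta)|r_n|^2,\qquad 2\langle s_n,y_n-q\rangle\geqslant(1-\lambda)|s_n|^2.\tag{2.4}$$

In particular, $r_n\ne0$ implies $A^*r_n\neq0$. So $\theta_n$ is well defined, and $\theta_n\geqslant|A|^{-2}$.

## 3. Convergence analysis

In this section (C1)–(C5) are in force. We write

$$v:=Cq-q,\qquad \kappa:=\frac{1-\rho}{2},\qquad d_n:=|x_n-q|^2,\qquad E_n:=\frac{|x_n-q|^2+|y_n-q|^2}{2}.$$

### 3.1. Preliminary estimates

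**Lemma 3.1.** *There is $c>0$ such that, for all large $n$,*

$$|y_n-q|^2\leqslant|x_n-q|^2-2c|r_n|^2,\qquad |u_n-q|^2\leqslant|y_n-q|^2-2c|s_n|^2.\tag{3.1}$$

**Proof.** For large $n$ we have $w_n>0$. Expanding the square and using (2.4) gives

$$|u_n-q|^2\leqslant|y_n-q|^2-w_n(1-\lambda-w_n)|s_n|^2,$$

so the second inequality follows from (C4). The first is trivial if $r_n=0$. Otherwise the same expansion gives

$$|y_n-q|^2\leqslant|x_n-q|^2-\frac{\mu_n\big((1-\beta)\theta_n-\mu_n\big)}{\theta_n}\,|r_n|^2.$$

By (C5), both factors in the numerator are at least $\delta\min\{1,|A|^{-2}\}$. Their sum is $(1-\beta)\theta_n$, so one of them is at least $(1-\beta)\theta_n/2$. The fraction is therefore at least $\frac12(1-\beta)\delta\min\{1,|A|^{-2}\}$. $\square$

**Lemma 3.2.** *For all large $n$,*

$$E_{n+1}-E_n+2\kappa\alpha_n(d_n+d_{n+1})+c\big(|s_n|^2+|r_{n+1}|^2\big)\leqslant2\alpha_n\langle v,x_{n+1}-q\rangle.\tag{3.2}$$

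**Proof.** We have

$$x_{n+1}-q=\alpha_n(Cz_n-Cq)+(1-\alpha_n)(u_n-q)+\alpha_nv,$$

and $|Cz_n-Cq|\leqslant\rho|x_n-q|$ by (C2) and (3.1). Take the inner product with $2(x_{n+1}-q)$, and use the Cauchy–Schwarz inequality and $2ab\leqslant a^2+b^2$:

$$2d_{n+1}\leqslant\rho\alpha_n(d_n+d_{n+1})+(1-\alpha_n)\big(|u_n-q|^2+d_{n+1}\big)+2\alpha_n\langle v,x_{n+1}-q\rangle.$$

Since $\rho=1-2\kappa$, this reads

$$d_{n+1}+2\kappa\alpha_n(d_n+d_{n+1})\leqslant\big[\alpha_nd_n+(1-\alpha_n)|u_n-q|^2\big]+2\alpha_n\langle v,x_{n+1}-q\rangle.$$

By (3.1), the first term satisfies $d_{n+1}\geqslant E_{n+1}+c|r_{n+1}|^2$. Also $|u_n-q|^2\leqslant d_n$, so once $\alpha_n\leqslant\frac12$ the bracket is at most $\frac12(d_n+|u_n-q|^2)\leqslant E_n-c|s_n|^2$. $\square$

### 3.2. The strong convergence result

**Theorem 3.1.** *Under (C1)–(C5), the sequences $(x_n)$, $(y_n)$ and $(u_n)$ generated by (2.2) converge strongly to the unique point $q\in\Gamma$ satisfying (2.3), that is, $q=P_\Gamma(Cq)$.*

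**Proof.** Fix $\varepsilon>0$. We claim that

$$E_{n+1}\leqslant\max\{\varepsilon,\ E_n-\kappa\varepsilon\alpha_n\}\qquad\text{for all large }n.\tag{3.3}$$

The theorem follows from this claim. Since $E_n\geqslant0$ and $\sum_n\alpha_n=\infty$, the inequality $E_{n+1}\leqslant E_n-\kappa\varepsilon\alpha_n$ fails infinitely often. So $E_{n+1}\leqslant\varepsilon$ for some $n$ in the range of (3.3), and (3.3) preserves this bound from then on. As $\varepsilon$ is arbitrary, $E_n\to0$. Hence $x_n\to q$ and $y_n\to q$, and $u_n\to q$ by (3.1).

Suppose that the inequality in (3.3) fails on an infinite set $N$ of indices, which we may take so large that both lemmas apply. For $n\in N$ we have $d_{n+1}\geqslant E_{n+1}>\varepsilon$, and therefore

$$E_{n+1}-E_n>-\kappa\varepsilon\alpha_n>-\kappa\alpha_nd_{n+1}.$$

Inserting this in (3.2) and dividing by $\alpha_n$ gives

$$\kappa(2d_n+d_{n+1})+\frac{c}{\alpha_n}\big(|s_n|^2+|r_{n+1}|^2\big)\leqslant2\langle v,x_{n+1}-q\rangle\qquad(n\in N).\tag{3.4}$$

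In particular $\kappa|x_{n+1}-q|^2\leqslant2|v|\,|x_{n+1}-q|$. So $|x_{n+1}-q|\leqslant2|v|/\kappa$, and the right side of (3.4) is bounded on $N$. It follows from (3.4) that, along $N$, the points $x_n$ are bounded, $s_n\to0$ and $r_{n+1}\to0$. By (3.1) and (C2), $y_n$ and $Cz_n$ are also bounded along $N$. Hence

$$x_{n+1}-y_n=\alpha_n(Cz_n-y_n)-(1-\alpha_n)w_ns_n\to0\qquad\text{along }N.$$

Pass to an infinite subset of $N$ along which $x_{n+1}$ converges weakly, say to $p$. Then $y_n\rightharpoonup p$ and $Ax_{n+1}\rightharpoonup Ap$. Since $(I-T)y_n=s_n\to0$ and $(I-S)Ax_{n+1}=r_{n+1}\to0$, demiclosedness gives $p\in\Gamma$. The left side of (3.4) exceeds $\kappa\varepsilon$, so passing to the limit and using (2.3) yields

$$0<\kappa\varepsilon\leqslant2\langle v,p-q\rangle\leqslant0.$$

This contradiction proves (3.3). $\square$

**Remark 3.1.** The proof makes no distinction between monotone and non-monotone behaviour. It also removes three steps that remain in the second route of Section 1, even when that route is specialized to (2.2).

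1. *The induction that bounds the iterates.* A bound is needed only on $N$. There (3.4) supplies it, because the left side is quadratic in $x_{n+1}-q$ and the right side is linear.
2. *The solution of a scalar recursion.* Xu's lemma, or the infinite product behind it, is replaced by the observation that a nonnegative sequence cannot decrease by an infinite total amount.
3. *The proof that $x_n-y_n\to0$ along a subsequence.* The usual energy $|x_n-q|^2$ pairs $s_n$ with $r_n$, so a weak limit must be carried across the step of length $\mu_n|A^*r_n|$, where $\mu_n$ may be unbounded. The energy $E_n$ pairs $s_n$ with $r_{n+1}$ instead, and this length never has to be estimated.

## 4. Polyak-type algorithms and other particular cases

This section is not needed for Theorem 3.1. It checks that the usual step-size rules are covered.

**Corollary 4.1.** *Assume (C1)–(C4). The conclusion of Theorem 3.1 holds under each of the following rules, imposed whenever $r_n\neq0$:*

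*(a) Polyak-type steps:*
$$\mu_n=\gamma_n\frac{|(I-S)Ax_n|^2}{|A^*(I-S)Ax_n|^2},\qquad 0<\liminf_n\gamma_n\leqslant\limsup_n\gamma_n<1-\beta;$$

*(b) $\min\{a,a'\theta_n\}\leqslant\mu_n\leqslant b\,\theta_n$, with constants $a,a'>0$ and $0<b<1-\beta$;*

*(c) $a\leqslant\mu_n\leqslant(1-\beta)\theta_n-a$, with a constant $a>0$;*

*(d) $\mu_n=\mu$, with $0<\mu<(1-\beta)/|A|^2$.*

**Proof.** Rule (b) implies (C5) with $\delta=\min\{a,a',1-\beta-b\}$, and for large $n$ rule (a) is a case of (b). Rule (c) implies (C5) with $\delta=a$. Rule (d) is a case of (c), because $\theta_n\geqslant|A|^{-2}$. $\square$

Ranges of the form (c) are familiar from split equality problems; see Zhao (2015).

**Remark 4.1.** For quasi-nonexpansive $S$ and $T$, take $\lambda=\beta=0$. Then (C4) becomes $0<\liminf w_n\leqslant\limsup w_n<1$, which is the full relaxation range (1.8) announced by Maingé (2014). For directed operators, such as metric projections, take $\lambda=\beta=-1$. Then $w_n$ and $\gamma_n$ may vary in any compact subset of $(0,2)$, and the unrelaxed choice $w_n=1$ is allowed.

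**Remark 4.2.** Under (C1)–(C4), the same proof covers damped Polyak steps, which need not satisfy (C5). Fix $\delta,\sigma>0$ and suppose that, whenever $r_n\neq0$,

$$\mu_n=\gamma_n\frac{|r_n|^2}{D_n},\qquad |A^*r_n|^2\leqslant D_n\leqslant|A^*r_n|^2+\sigma,\qquad\delta\leqslant\gamma_n\leqslant1-\beta-\delta.$$

The expansion in Lemma 3.1 gives

$$|x_n-q|^2-|y_n-q|^2\geqslant\mu_n(1-\beta-\gamma_n)|r_n|^2\geqslant2\varphi(|r_n|),\qquad\varphi(t):=\frac{\delta^2t^4}{2(|A|^2t^2+\sigma)}.$$

Thus (3.1), (3.2) and (3.4) hold with each term $c|r_k|^2$ replaced by $\varphi(|r_k|)$. The function $\varphi$ is increasing on $[0,\infty)$ and vanishes only at $0$. So (3.4) still forces $r_{n+1}\to0$ along $N$, and the rest of the proof is unchanged.
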